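# One Average Suffices: A Short Proof and a Correction of Privacy Amplification for Personalized Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2023) state a central privacy bound for shuffled Clip-Laplace reports with personalized local budgets. We give a short proof of a corrected form of this bound. Measured against their midpoint, the two possible output distributions of a user differ by a bounded score of mean zero. Shuffling replaces this score by an average, and one application of Hoeffding's inequality finishes the argument.

The correction is necessary: the published statement is false when one budget is much larger than the rest. Our theorem holds for all budgets. It implies the published statement, with its constants, when the budgets are at most 3 or lie within a factor 3.5 of each other. This includes every setting evaluated by Liu et al.

## Introduction

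In personalized private federated learning, each user perturbs a gradient with a privacy budget of her own choice. A shuffler then hides who sent which report. For their framework APES, Liu et al. (2023, Theorem 4) bound the resulting central privacy through an expected number of "echoes", that is, reports of other users that could have come from the protected user.

Two methods underlie such bounds.

- The *clone* method (Feldman, McMillan, and Talwar 2022) reduces the protected user to randomized response and the shuffled output to a pair of counts. It controls the counts with two concentration inequalities and then applies advanced joint convexity. Liu et al. follow this route. Later personalized bounds also reduce to counts, which they analyze with $f$-DP (Chen, Cao, and Ge 2024; Liu et al. 2024).
- The *blanket* method (Balle et al. 2019) bounds the privacy loss through a sum of i.i.d. variables, drawn from the part common to all output distributions. It is the tightest method of its kind (Su, Cheng, and Wang 2025), and its asymptotics are known (Takagi and Liew 2026). Its summands can be large, however, and the generic Hoeffding estimate loses a factor $e^{\epsilon/2}$ at local budget $\epsilon$.

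We take one idea from each. The midpoint mixture comes from Feldman et al. The i.i.d. average, and the use of Hoeffding's inequality on it, come from Balle et al. Our observation is that averaging *under the midpoint* gives summands bounded by $\tanh(\epsilon/2)$, which is exactly the prefactor in the desired bound. Most steps of the clone method then become unnecessary (Table 1).

| Ingredient | Feldman et al.; Liu et al. (2023) | This work |
|---|---|---|
| Mixture decomposition | yes | yes |
| Reduction to randomized response | yes | no |
| Reduction to counts, ratio of binomials | yes | no |
| Advanced joint convexity argument | yes | no |
| Tail events to control | two | one |

*Table 1: Comparison of proofs.*

This work makes three contributions.

(i) We prove an amplification lemma for arbitrary local randomizers, using only symmetry and Hoeffding's inequality.

(ii) We deduce a central bound for APES that holds for all budgets, and we recover the published bound under an explicit condition.

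(iii) We show that the published bound fails without a condition, and that ours is optimal up to a constant factor.

## Preliminaries

This section fixes the privacy notion, the process under study, and the one result that the proof quotes.

### Differential Privacy

**Definition 1.** A mechanism $P$ is $(\epsilon,\delta)$-DP if
$$\Pr[P(D)\in E]\le e^\epsilon\Pr[P(D')\in E]+\delta$$
for every event $E$ and all datasets $D,D'$ that differ in the datum of one user.

### Shuffle-based Privacy

As in Theorem 4 of Liu et al. (2023), we consider one gradient dimension. APES perturbs a value in $[-C,C]$ with Laplace noise of scale $2C/\epsilon$, conditioned on the result lying in $[-C,C]$. We rescale this interval to $[0,1]$.

**Definition 2 (Clip-Laplace Mechanism).** On input $x\in[0,1]$ and budget $\epsilon>0$, the report has density
$$f_{\epsilon,x}(z)=\frac{e^{-\epsilon|z-x|}}{\int_0^1e^{-\epsilon|y-x|}\,dy},\qquad z\in[0,1].$$

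User $i\in[n]$ has a fixed budget $\epsilon_i$ and a datum $x_i$, and independently draws a report from $f_i=f_{\epsilon_i,x_i}$. The process $P$ outputs the multiset of reports. The randomly ordered reports and the separately shuffled list of budgets can be generated from this multiset without the data, so it suffices to analyze $P$.

For $\delta_s\in(0,1]$ we write
$$L=\ln\frac4{\delta_s},\qquad \epsilon_*=\max_j\epsilon_j,\qquad \tau=\frac{e^{\epsilon_*}-1}{e^{\epsilon_*}+1}=\tanh\frac{\epsilon_*}2 .$$
We also set
$$a(\epsilon)=\frac{\epsilon}{e^\epsilon-1},\qquad b(\epsilon)=\frac{\epsilon}{1-e^{-\epsilon}}=e^\epsilon a(\epsilon),$$
and abbreviate $a_i=a(\epsilon_i)$, $b_i=b(\epsilon_i)$, $b_*=b(\epsilon_*)$. Since $1/b(\epsilon)=\int_0^1e^{-\epsilon y}dy$, the function $b$ is increasing and exceeds 1.

### Privacy Tools

We use the inequality of Hoeffding (1963) in the following form. If $R$ is the average of $m$ independent mean-zero variables with values in $[-\gamma,\gamma]$, then for $\theta>0$,
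$$\Pr[R>\theta]\le e^{-m\theta^2/(2\gamma^2)}.$$

## Proposed Method

Let $f$ and $f'$ be the report densities of the protected user on two neighboring datasets.

**Definition 3 (Midpoint and Score).** The midpoint is the density $\omega=(f+f')/2$. The score is $r=(f-f')/(f+f')$, with $r=0$ where $\omega=0$. Thus
$$f=(1+r)\,\omega,\qquad f'=(1-r)\,\omega,\qquad \int r\,\omega=0. \tag{1}$$

The next lemma contains everything the proof needs about the Clip-Laplace Mechanism.

**Lemma 1 (Density Bounds).** *Let $f=f_{\epsilon,x}$, $f'=f_{\epsilon,x'}$ and $\gamma=\max|r|$. Then*

*(a) $a(\epsilon)\le f\le b(\epsilon)$, and consequently $\gamma\le\tanh(\epsilon/2)$;*

*(b) $(1+\gamma)\,\omega\le b(\epsilon)$.*

*Proof.* (a) Integrate $e^{-\epsilon|y-z|}\le f(y)/f(z)\le e^{\epsilon|y-z|}$ over $y$. For $y$ uniform on $[0,1]$, the distance $|y-z|$ is stochastically at most $y$. Hence
$$\frac1{b(\epsilon)}=\int_0^1e^{-\epsilon y}dy\le\frac1{f(z)}\le\int_0^1e^{\epsilon y}dy=\frac1{a(\epsilon)}.$$
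The same holds for $f'$, so $|r|\le(b-a)/(b+a)=\tanh(\epsilon/2)$.

(b) Write $f=pu$ and $f'=p'v$, where $u=e^{-\epsilon|z-x|}$, $v=e^{-\epsilon|z-x'|}$ and $p,p'$ are constants. By symmetry assume $p\ge p'$. With $k=e^{-\epsilon|x-x'|}$, the triangle inequality gives $k\le u/v\le1/k$ and $uv\le k$. Since $u,v\le1$, we also have $u+v\le1+uv$. Therefore
$$\max\Big(\frac f{f'},\frac{f'}f\Big)\le\frac p{kp'},\qquad f+f'=(p-p')u+p'(u+v)\le p+kp'.$$
Both are equalities at $z=x$, where $f\ge f'$. So $|r|$ and $\omega$ both peak at $x$, and
$$(1+\gamma)\,\omega\le(1+r(x))\,\omega(x)=f(x)\le b(\epsilon).\qquad\blacksquare$$

## Privacy Analysis

We recall the published bound, state our results, and then prove them.

### Baseline Results

Liu et al. (2023) define
$$p_{ij}=\frac{\epsilon_i}{\epsilon_j}\cdot\frac{1-e^{-\epsilon_j}}{1-e^{-\epsilon_i}}\cdot e^{-\max(\epsilon_i,\epsilon_j)}=\frac{b_i}{b_j}e^{-\max(\epsilon_i,\epsilon_j)},\qquad \bar N=\sum_{i=2}^n\frac1n\sum_{j=1}^np_{ij}.$$
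Their Theorem 4, with $\delta^c$ as given in their appendix, is the following.

**Published bound.** If $\bar N\ge16L$, then $P$ is $(\epsilon^c,\delta^c)$-DP with
$$\epsilon^c=\ln\Big(1+\tau\Big(8\sqrt{L/\bar N}+8/\bar N\Big)\Big),\qquad\delta^c=\tau\delta_s. \tag{2}$$

### Main Results

The index $j$ in $\bar N$ stands for the budget of the protected user. The correction is to evaluate it at the largest budget instead of averaging over it. For an index $j^*$ with $\epsilon_{j^*}=\epsilon_*$, let
$$N_*=\sum_{i=1}^np_{ij^*}=\frac1{b_*}\sum_{i=1}^na_i.$$

**Theorem 1 (Central Upper Bound).** *Let the budgets be arbitrary, and let $N$ be any number with $16L\le N\le\frac72N_*$. Then $P$ is $(\epsilon^c,\delta^c)$-DP with*
$$\epsilon^c=\ln\Big(1+8\tau\sqrt{L/N}\Big),\qquad\delta^c=\tau\delta_s/2.$$

*Discussion.* Formula (2) thus becomes valid for all budgets once $\bar N$ is replaced by $N_*$, or even by $\frac72N_*$. In addition, the term $8/N$ disappears and $\delta^c$ is halved.

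**Corollary 1 (Published Bound).** *The published bound holds whenever $\bar N\le\frac72N_*$. In particular, it holds if $\epsilon_*\le3$, and it holds if $\epsilon_*$ is at most $\frac72$ times the harmonic mean of the budgets.*

*Proof.* The first claim is Theorem 1 with $N=\bar N$. For the others, $p_{ij}\le a_i/b_j$ gives
$$\bar N\le N_*\cdot\frac1n\sum_{j=1}^n\frac{b_*}{b_j}.$$
If $\epsilon_*\le3$, then $b_*/b_j\le b(3)<3.2$. For the harmonic mean, use $b_*/b_j\le\epsilon_*/\epsilon_j$. $\blacksquare$

*Discussion.* All budgets in the experiments of Liu et al. (2023), including those in their appendix, lie in $[0.05,3]$.

### Privacy Amplification Analysis

The core of the proof applies to any local randomizers.

**Lemma 2 (Generalized Central Bound).** *Suppose that the users report independently. User 1 has density $f$ on $D$ and $f'$ on $D'$, with midpoint $\omega$ and score $|r|\le\gamma$, where $0<\gamma\le1$. Each user $i\ge2$ has the same density $f_i\ge q_i\omega$ on both datasets, where $q_i\in[0,1]$. Put $q_1=1$ and $Q=\sum_{i=1}^nq_i$. Then for every $t>0$ and every event $E$,*
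$$\Pr[P(D)\in E]-(1+t)\Pr[P(D')\in E]\le2\gamma\exp\Big(-\frac{Q\,t^2}{t^2+2\gamma^2(2+t)^2}\Big). \tag{3}$$

*Proof.* **Step (i): echoes.** Put each user $i$ into a random set $H$ independently with probability $q_i$. Thus $1\in H$. Given $H$, draw independent reports, with $Z_i\sim\omega$ for $i\in H$ and $Z_i\sim(f_i-q_i\omega)/(1-q_i)$ for $i\notin H$. Unconditionally the reports are independent, with $Z_1\sim\omega$ and $Z_i\sim f_i$ for $i\ge2$. Let $I$ indicate that their multiset lies in $E$. By (1),
$$\Pr[P(D)\in E]=\mathbb E[(1+r(Z_1))I],\qquad\Pr[P(D')\in E]=\mathbb E[(1-r(Z_1))I].$$

**Step (ii): symmetry.** Given $H$, permuting the reports within $H$ changes neither the joint law of the reports nor $I$. We may therefore replace $r(Z_1)$ in both expectations by
$$R=\frac1{|H|}\sum_{i\in H}r(Z_i).$$
The left side of (3) becomes $\mathbb E[((2+t)R-t)I]$. The factor $(2+t)R-t$ is at most $2\gamma$, and it is positive only if $R>\theta:=t/(2+t)$. So the left side of (3) is at most $2\gamma\Pr[R>\theta]$.

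**Step (iii): concentration.** Let $c=\theta^2/(2\gamma^2)$. Hoeffding's inequality, applied given $H$, yields
$$\Pr[R>\theta]\le\mathbb E\,e^{-c|H|}=\prod_{i=1}^n\big(1-q_i(1-e^{-c})\big)\le e^{-Q(1-e^{-c})}\le e^{-Qc/(1+c)}.$$
Substituting the value of $c$ gives (3). $\blacksquare$

**Proof of Theorem 1.** Relabel the users so that $D$ and $D'$ differ at user 1. This does not change $N_*$. Let $\gamma=\max|r|$, so that $\gamma\le\tau$ by Lemma 1(a). If $\gamma=0$, the two outputs have the same law, so assume $\gamma>0$.

Put $y=1+\gamma\in[1,2]$. By Lemma 1, for every $i\in[n]$,
$$\frac{y\,a_i}{b_*}\,\omega\le a_i\le f_i,$$
and integration shows $ya_i/b_*\le1$. Hence Lemma 2 applies with $q_i=ya_i/b_*$ for $i\ge2$, and $Q\ge yN_*$.

Take $t=8\gamma\sqrt{L/N}$. Since $N\ge16L$, we have $t\le2\gamma$. Using also $2y+1/y\le\frac92$, we obtain
$$\frac{Q\,t^2}{t^2+2\gamma^2(2+t)^2}\ \ge\ \frac{16L}{1+2y^2}\cdot\frac QN\ \ge\ \frac{16L}{2y+1/y}\cdot\frac{N_*}N\ \ge\ \frac{32}9\cdot\frac27\,L\ \ge\ L. \tag{4}$$
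The right side of (3) is thus at most $2\gamma e^{-L}\le\tau\delta_s/2$, while $1+t\le e^{\epsilon^c}$. $\blacksquare$

*Discussion.* Lemma 2 also gives the closed-form bound of Feldman, McMillan, and Talwar (2022, Theorem 3.1) when all users run one fixed $\epsilon_0$-DP randomizer. Take $q_i=e^{-\epsilon_0}$ for $i\ge2$, $\gamma=\tanh(\epsilon_0/2)$, $N=ne^{-\epsilon_0}$ and $L=\ln(2/\delta)$, and use the first inequality of (4). Their theorem also covers adaptive randomizers, which we do not treat.

## Counterexamples

This section shows that the condition in Corollary 1 cannot be dropped.

**Proposition 1.** *The published bound fails for $n=200$, $\delta_s=10^{-3}$, $\epsilon_1=10^6$ and $\epsilon_2=\dots=\epsilon_n=0.05$.*

*Proof.* We have $\bar N\ge199^2e^{-0.05}/200>188$ and $16L<133$. So (2) asserts privacy with $e^{\epsilon^c}<4$ and $\delta^c\le10^{-3}$.

Let $D=(0,1,\dots,1)$ and $D'=(1,\dots,1)$, and let $E$ be the event that some report is at most $10^{-6}$. On $D$, user 1 alone causes $E$ with probability at least $1-e^{-1}>0.63$. On $D'$ every report has an increasing density, so $E$ has probability at most $200\cdot10^{-6}$. The asserted guarantee would give
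$$0.63\le4\cdot0.0002+0.001=0.0018.\qquad\blacksquare$$

*Discussion.* (i) Hiding which user has which budget does not rescue the statement. If these budgets are dealt to the users uniformly at random, then $E$ still has probability at least $0.63/200>0.0018$ on $D$, and the estimate on $D'$ is unchanged.

(ii) The original proof introduces the average over $j$ in its Lemma 5. That lemma uses a single pair of randomized-response components $\rho,\rho'$ for all $j$. These components satisfy $\rho+\rho'=f_{\epsilon_j,x_1}+f_{\epsilon_j,x_1'}$, so in fact they depend on $j$.

The failure also occurs at moderate budgets.

**Proposition 2.** *The published bound fails on an instance with $\epsilon_*=10$. On this instance $\bar N\le10.001\,N_*$.*

The proof is in the Appendix. It follows that the constant $\frac72$ in Theorem 1 and Corollary 1 is within a factor 3 of the best possible.

## Conclusion

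Privacy amplification for personalized Clip-Laplace reports follows from one tail bound on an average of midpoint scores. The resulting theorem holds for all budgets. The bound of Liu et al. (2023) follows from it for budgets up to 3, and can fail once a budget reaches 10. We have not determined the exact threshold between these values.

## Appendix

### Proof of Proposition 2

**Step (i): the instance.** Let $\epsilon_1=10$, give all other users a small budget $\eta$, and set $\delta_s=4e^{-(n-2)/17}$. We first choose $n$ large and then $\eta$ small. Then
$$\bar N\ge e^{-\eta}(n-1)^2/n\ge n-2=17L.$$
So (2) asserts privacy with $\delta^c\le\delta_s$ and
$$e^{\epsilon^c}\le1+8/\sqrt{17}+8/(n-2)<2.95.$$
As in the proof of Corollary 1, $\bar N\le b(10)N_*\le10.001N_*$.

Let user 1 hold $0$ in $D$ and $1$ in $D'$. Put
$$g(z)=e^{-10z}-e^{-10(1-z)},\qquad h=f-2.95f'=1.975\,b(10)\,g-0.975\,(f+f').$$

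**Step (ii): a tilted density.** The function $g$ is odd about $\frac12$ and satisfies $|g|\le1-e^{-10}$. Hence $1+g$ is a density bounded away from zero. The function $f+f'$ is even about $\frac12$. Since $b(10)>10$ and $\int g^2=(1-e^{-20})/10-2e^{-10}>0.0999$,
$$\int(1+g)\,h=1.975\,b(10)\int g^2-1.95>0.02.$$
Odd powers of $g$ integrate to zero. For even powers, $g^{2k}\le e^{-20kz}+e^{-20k(1-z)}$ gives $\int g^{2k}\le1/(10k)$. Therefore
$$\int(1+g)\ln(1+g)=\sum_{k\ge1}\frac{\int g^{2k}}{2k(2k-1)}\le\frac1{10}\sum_{k\ge1}\frac1{2k^2(2k-1)}=\frac{2\ln2-\pi^2/12}{10}<0.057.$$

**Step (iii): the event.** Consider the symmetric set
$$E=\Big\{z\in[0,1]^n:\ \frac1n\sum_ih(z_i)>0.02,\quad\prod_i(1+g(z_i))\le e^{0.057n}\Big\}.$$
For large $n$, the law of large numbers gives $E$ probability at least $\frac12$ under the density $\prod_i(1+g(z_i))$. So $E$ has volume at least $\frac12e^{-0.057n}$.

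As $\eta\to0$, the densities of users $2,\dots,n$ tend uniformly to 1. By the symmetry of $E$,
$$\Pr[P(D)\in E]-2.95\Pr[P(D')\in E]\ \longrightarrow\ \int_Eh(z_1)\,dz=\int_E\frac1n\sum_ih(z_i)\,dz\ \ge\ 0.01\,e^{-0.057n}.$$
Since $0.057<1/17$, this limit exceeds $\delta_s$ for large $n$. The asserted guarantee therefore fails for all sufficiently small $\eta>0$. $\blacksquare$
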